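\documentclass{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mtd}{\mathcal{M}}
\newcommand{\defin}{\triangleq}
\newcommand{\xt}{x_{\mathrm{test}}}
\newcommand{\zt}{z_{\mathrm{test}}}
\newcommand{\gt}{g_{\mathrm{test}}}
\newcommand{\Ft}{F_{\mathrm{test}}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{A Short Proof of the Global Complexity \\ of an Inexact Variable Metric Proximal Point Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and self-contained proof of the global complexity theorem for QNing, the Quasi-Newton meta-algorithm of Lin, Mairal and Harchaoui. The original analysis views QNing as an inexact gradient method on the Moreau envelope. It relies on the regularity of the envelope and on a chain of estimates comparing exact and approximate gradients. We need neither. Evaluating the proximal sub-problem at a single point yields one inequality, from which both the linear rate for strongly convex problems and the sublinear rate for convex problems follow. The algorithm and the assumptions are unchanged, composite objectives and randomized solvers are covered, and the constants in both rates improve.
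\end{abstract}

\section{Introduction}
Many estimation problems in machine learning and signal processing take the composite form
\begin{equation}\label{eq:general}
\min_{x\in\R^d}\left\{f(x)\defin f_0(x)+\psi(x)\right\},
\end{equation}
where $f_0$ is convex with an $L$-Lipschitz gradient, and $\psi:\R^d\to\R\cup\{+\infty\}$ is proper, closed and convex. Throughout, $x^*$ is a minimizer of $f$, which is assumed to exist, $f^*=f(x^*)$, and the norm is Euclidean.

The QNing scheme of Lin, Mairal and Harchaoui~\cite{qning} adds Quasi-Newton steps to any linearly convergent method~$\mtd$ for~\eqref{eq:general}. An inner loop runs $\mtd$ on proximal sub-problems with parameter $\kappa>0$, and an outer loop moves the center of these sub-problems using a variable metric and a line search. The main theorem of that paper \cite[Proposition~5]{qning} counts all the iterations of $\mtd$ needed to reach accuracy~$\varepsilon$. Their number is
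\begin{equation}\label{eq:target}
O\left(T_\mtd\,\frac{\mu+\kappa}{\mu}\log\frac{f(x_0)-f^*}{\varepsilon}\right)
\qquad\text{or}\qquad
O\left(T_\mtd\,\frac{\kappa R^2}{\varepsilon}\right),
\end{equation}
according to whether $f$ is $\mu$-strongly convex or is convex with bounded level sets. Here $R$ is the radius of a level set, and $T_\mtd$, defined in~\eqref{eq:T}, bounds the cost of one sub-problem.

The contribution of this paper is a simpler proof of this theorem. It rests on the following observation: \emph{a point whose objective value is at most the optimal value of the sub-problem must be far from the center, unless that optimal value is already close to $f^*$.} The line search of QNing enforces a decrease proportional to the square of this very distance. The rates therefore follow without asking how well the gradient of the Moreau envelope is approximated, or even whether it exists.

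Section~\ref{sec:related} discusses earlier work and lists the elementary facts we use, and Section~\ref{sec:algo} recalls the algorithm. The whole proof is in Section~\ref{sec:theory}. Section~\ref{sec:ccl} compares it with the original one.

\section{Related work and preliminaries}\label{sec:related}
For a center $x$ in $\R^d$, define the sub-problem objective, its optimal value and its optimality gap by
\[
h_x(w)\defin f(w)+\frac{\kappa}{2}\|w-x\|^2,\qquad
F(x)\defin\min_{w\in\R^d}h_x(w),\qquad
\delta_x(w)\defin h_x(w)-F(x).
\]
The function $F$ is the Moreau envelope of $f$, and the unique minimizer of $h_x$ is denoted by $p(x)$. The definition shows that $f^*\le F\le f$.

\subsection{Analyses based on the gradient of the envelope}
Quasi-Newton methods on $F$ with inexact proximal points were studied in~\cite{chen,fukushima}, with an emphasis on superlinear convergence. The analysis of~\cite{qning}, which is the only proof of~\eqref{eq:target} for QNing that we know, also accounts for the cost of the sub-problems. It starts from the theorems that $F$ is differentiable, that $\nabla F(x)=\kappa(x-p(x))$ is Lipschitz continuous, and that $F$ inherits convexity and strong convexity from~$f$. It then bounds the gradient error, converts the stopping and descent tests into statements about $\nabla F$, and applies the theory of gradient descent. In the convex case, a further lemma shows that $F$ has bounded level sets.

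\subsection{Analyses based on function values}
Bounding the optimal value of a sub-problem by restricting it to a segment that ends at $x^*$ is a known technique, which we take from Nesterov~\cite{nesterov2013} and Mairal~\cite[Proposition~2.2]{mairal}. Related arguments give rates for inexact proximal Newton-type methods~\cite{lee}, for bundle methods~\cite{diaz}, and for Quasi-Newton steps on the forward-backward envelope interleaved with proximal gradient steps~\cite{stella}.

In its usual form, this technique starts the segment at the center of the sub-problem, and uses the fact that $f$ decreases from one center to the next. QNing gives no such guarantee, and its centers may even leave the domain of $f$. We start the segment at the approximate proximal point instead. The cost of this shift turns out to be the quantity that the line search controls.

\subsection{Elementary inequalities}
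We say that $f$ is $\mu$-strongly convex, with $\mu=0$ for a merely convex function, if for all $u,v$ in its domain and all $t$ in $[0,1]$,
\begin{equation}\label{eq:sc}
f((1-t)u+tv)\le(1-t)f(u)+tf(v)-\frac{\mu}{2}t(1-t)\|u-v\|^2.
\end{equation}
The function $h_x$ is $\kappa$-strongly convex. Writing this property with $u=p(x)$ and $v=w$, dividing by $t$ and letting $t\to0$ gives
\begin{equation}\label{eq:growth}
\kappa\|w-p(x)\|^2\le2\delta_x(w).
\end{equation}
We also use $\|a_1+\dots+a_n\|^2\le n(\|a_1\|^2+\dots+\|a_n\|^2)$ for $n=2,3$. Finally, a convex function $\phi$ with a $\Lambda$-Lipschitz gradient satisfies~\cite[Theorem~2.1.5]{nesterov2004}
\begin{equation}\label{eq:smooth}
0\le\phi(v)-\phi(u)-\langle\nabla\phi(u),v-u\rangle\le\frac{\Lambda}{2}\|v-u\|^2.
\end{equation}

\section{The QNing meta-algorithm}\label{sec:algo}
Algorithm~\ref{alg:qning} and the components described below are those of~\cite{qning}.

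\begin{algorithm}[hbtp]
\caption{QNing~\cite{qning}}\label{alg:qning}
\begin{algorithmic}[1]
\REQUIRE $x_0$ in $\R^d$, parameter $\kappa>0$, method $\mtd$, number of outer iterations $K$.
\STATE Set $(g_0,F_0,z_0)=\textsf{ApproxGradient}(x_0)$ and $H_0=\frac1\kappa I$.
\FOR{$k=0,\ldots,K-1$}
\STATE For decreasing values of $\eta$ in $[0,1]$, starting from $\eta=1$, compute
\[
\xt=x_k-\left(\eta H_k+(1-\eta)H_0\right)g_k,\qquad(\gt,\Ft,\zt)=\textsf{ApproxGradient}(\xt),
\]
until
\begin{equation}\label{eq:descent}
\Ft\le F_k-\frac{1}{4\kappa}\|g_k\|^2.
\end{equation}
\STATE Set $(x_{k+1},g_{k+1},F_{k+1},z_{k+1})=(\xt,\gt,\Ft,\zt)$.
\STATE Choose a positive definite matrix $H_{k+1}$, for instance by the L-BFGS rule.
\ENDFOR
\RETURN $z_K$.
\end{algorithmic}
\end{algorithm}

\paragraph{Inner loop.}
The procedure $\textsf{ApproxGradient}(x)$ runs $\mtd$ on $h_x$ until it reaches a point $z$ with
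\begin{equation}\label{eq:stop}
\delta_x(z)\le\frac{\kappa}{36}\|z-x\|^2,
\end{equation}
and returns the triple $(\kappa(x-z),\,h_x(z),\,z)$.

\paragraph{Assumption on $\mtd$.}
There are constants $C_\mtd\ge1$ and $\tau_\mtd$ in $(0,1)$ such that, on every sub-problem, the iterates $(w_j)_{j\ge0}$ of $\mtd$ obey
\begin{equation}\label{eq:linear}
\delta_x(w_j)\le C_\mtd(1-\tau_\mtd)^j\,\delta_x(w_0).
\end{equation}
The case $j=0$ shows that $C_\mtd\ge1$ is no restriction. For a randomized method, the left-hand side is replaced by its expectation given everything that precedes the call.

\paragraph{Warm starts.}
In the smooth case $f=f_0$, the method starts from $w_0=x$. In the composite case, it starts from the minimizer $w_0$ of
\[
m_x(w)\defin f_0(x)+\langle\nabla f_0(x),w-x\rangle+\frac{L+\kappa}{2}\|w-x\|^2+\psi(w).
\]

\section{Convergence and complexity analysis}\label{sec:theory}
Section~\ref{subsec:key} proves the key inequality, and Section~\ref{subsec:outer} deduces the rates of the outer loop. Sections~\ref{subsec:ls} and~\ref{subsec:inner}, which are independent of these rates, bound the number of sub-problems per iteration and the cost of each. Section~\ref{subsec:global} multiplies the three bounds. We use the notation
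\[
r_k\defin F(x_k)-f^*\ge0,\qquad D_k\defin\kappa\|z_k-x_k\|^2=\frac1\kappa\|g_k\|^2,
\qquad\text{so that}\quad F_k=f(z_k)+\frac{D_k}{2}.
\]

\subsection{A lower bound on the length of the proximal step}\label{subsec:key}

\begin{lemma}[\bfseries Key inequality]\label{lem:key}
Let $f$ be $\mu$-strongly convex with $\mu\ge0$, and let $x,z$ be any two points with $f(z)\le F(x)$. Then, for all $t$ in $[0,1]$,
\begin{equation}\label{eq:key}
\kappa\|z-x\|^2\ \ge\ t\,(F(x)-f^*)+t\left(\frac{\mu}{2}(1-t)-\kappa t\right)\|z-x^*\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Let $w=(1-t)z+tx^*$. By the definition of $F$, and then by~\eqref{eq:sc} and $f(z)\le F(x)$,
\begin{align*}
F(x)\le h_x(w)&\le f(w)+\kappa\|w-z\|^2+\kappa\|z-x\|^2\\
&\le(1-t)F(x)+tf^*-\frac{\mu}{2}t(1-t)\|z-x^*\|^2+\kappa t^2\|z-x^*\|^2+\kappa\|z-x\|^2.\qedhere
\end{align*}
\end{proof}

\subsection{Convergence of the outer loop}\label{subsec:outer}
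When $f$ has bounded level sets, let $R>0$ be such that the closed ball of radius $R$ around $x^*$ contains $x_0$ and the set $\{f\le F(x_0)\}$. The constant of~\cite{qning} is the radius of such a ball containing $\{F\le F(x_0)\}$. It is an admissible choice here, since $F\le f$.

\begin{proposition}[\bfseries Outer-loop rates]\label{prop:outer}
The iterates of Algorithm~\ref{alg:qning} satisfy $f(z_k)-f^*\le r_k$. Moreover,
\begin{itemize}
\item if $f$ is $\mu$-strongly convex with $\mu>0$, then $r_k\le\left(1-\frac{1}{9q}\right)^kr_0$, where $q=\frac{\mu+\kappa}{\mu}$;
\item if $f$ is convex with bounded level sets, then $r_k\le18\kappa R^2/k$ for all $k\ge1$.
\end{itemize}
\end{proposition}
\begin{proof}
The stopping criterion~\eqref{eq:stop} reads $F_k\le F(x_k)+D_k/36$. We have $f(z_k)=F_k-D_k/2$, and $F(x_{k+1})\le F_{k+1}\le F_k-D_k/4$ by~\eqref{eq:descent}. Hence
\begin{equation}\label{eq:two}
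f(z_k)\le F(x_k)\qquad\text{and}\qquad r_{k+1}\le r_k-\frac29D_k.
\end{equation}
This proves the first claim and shows that Lemma~\ref{lem:key} applies to $(x_k,z_k)$.

In the strongly convex case, take $t=\frac{\mu}{\mu+2\kappa}\ge\frac{1}{2q}$, for which the last term of~\eqref{eq:key} vanishes. Then $D_k\ge r_k/(2q)$, and so $r_{k+1}\le(1-\frac{1}{9q})r_k$.

In the convex case, \eqref{eq:two} gives $f(z_k)\le F(x_0)$, so that $\|z_k-x^*\|\le R$. It also gives $r_k\le r_0\le h_{x_0}(x^*)-f^*\le\kappa R^2/2$. We may thus take $\mu=0$ and $t=r_k/(2\kappa R^2)$ in~\eqref{eq:key}, which yields $D_k\ge r_k^2/(4\kappa R^2)$. As long as $r_{k+1}>0$,
\[
\frac{1}{r_{k+1}}-\frac{1}{r_k}\ge\frac{r_k-r_{k+1}}{r_k^2}\ge\frac{1}{18\kappa R^2},
\]
and the bound follows by summation.
\end{proof}

\subsection{Termination of the line search}\label{subsec:ls}
The step size $\eta=0$ gives $\xt=z_k$. The next lemma shows that a whole ball around this point is accepted.

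\begin{lemma}[\bfseries Accepted trial points]\label{lem:ls}
The descent condition~\eqref{eq:descent} holds whenever $\|\xt-z_k\|\le\frac12\|x_k-z_k\|$.
\end{lemma}
\begin{proof}
Write $x=\xt$, $z=\zt$ and $z-x=(z-p(x))+(p(x)-z_k)+(z_k-x)$. By~\eqref{eq:stop} and~\eqref{eq:growth},
\[
36\,\delta_x(z)\le\kappa\|z-x\|^2\le6\,\delta_x(z)+6\,\delta_x(z_k)+3\kappa\|z_k-x\|^2.
\]
In particular, $\delta_x(z)\le\delta_x(z_k)+\frac\kappa2\|z_k-x\|^2$. Adding $F(x)$ to both sides, we get
\[
\Ft\le f(z_k)+\kappa\|z_k-x\|^2\le f(z_k)+\frac{D_k}{4}=F_k-\frac{D_k}{4}.\qedhere
\]
\end{proof}

Since $\xt-z_k=\eta(\kappa H_k-I)(z_k-x_k)$, every step size with $\eta\|\kappa H_k-I\|\le1/2$, in operator norm, is accepted. The number of trials per iteration is therefore at most a constant $\ell$ under both rules considered in~\cite{qning}. For a finite list of step sizes ending with $0$, we may take its length, whatever the matrices $H_k$; the default list $\{1,\frac12,\frac14,\frac18,0\}$ gives $\ell=5$. For backtracking $\eta=1,\gamma,\gamma^2,\ldots$ with $\gamma$ in $(0,1)$ and bounded metrics $H_k\preceq MI$, we may take $\ell=1+\lceil\log_{1/\gamma}(2\max\{1,\kappa M\})\rceil$.

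\subsection{Complexity of the inner loop}\label{subsec:inner}
This part follows the plan of~\cite[Section~4.4]{qning}, with distances in place of gradients. For the composite warm start, we use the majorization argument of~\cite[Lemma~2.1]{mairal}.

\begin{lemma}[\bfseries Quality of the warm starts]\label{lem:warm}
Both warm starts satisfy $\delta_x(w_0)\le\frac{L+\kappa}{2}\|x-p(x)\|^2$.
\end{lemma}
\begin{proof}
In the smooth case, this is~\eqref{eq:smooth} for $\phi=h_x$, whose gradient vanishes at $u=p(x)$. In the composite case, \eqref{eq:smooth} for $\phi=f_0$ gives $h_x\le m_x\le h_x+\frac L2\|\cdot-x\|^2$. Hence
\[
h_x(w_0)\le m_x(w_0)\le m_x(p(x))\le F(x)+\frac L2\|p(x)-x\|^2.\qedhere
\]
\end{proof}

\begin{proposition}[\bfseries Inner-loop complexity]\label{prop:inner}
For a deterministic method satisfying~\eqref{eq:linear}, the iterate $w_j$ meets the stopping criterion~\eqref{eq:stop} as soon as
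\begin{equation}\label{eq:T}
j\ge T_\mtd\defin\frac{1}{\tau_\mtd}\log\left(38\,C_\mtd\frac{L+\kappa}{\kappa}\right).
\end{equation}
\end{proposition}
\begin{proof}
If $w_j$ violates~\eqref{eq:stop}, then by~\eqref{eq:growth},
\[
\kappa\|x-p(x)\|^2\le2\kappa\|x-w_j\|^2+2\kappa\|w_j-p(x)\|^2<(72+4)\,\delta_x(w_j),
\]
and Lemma~\ref{lem:warm} gives
\begin{equation}\label{eq:fail}
\delta_x(w_0)<38\,\frac{L+\kappa}{\kappa}\,\delta_x(w_j).
\end{equation}
By~\eqref{eq:linear}, the right-hand side is at most $e^{-\tau_\mtd(j-T_\mtd)}\delta_x(w_0)$, which forces $j<T_\mtd$.
\end{proof}

\begin{rem}[\bfseries Randomized methods]\label{rem:random}
Let $N$ be the first index at which~\eqref{eq:stop} holds, and condition on the past. If $\delta_x(w_0)=0$, then $N=0$. Otherwise, $N>j$ implies~\eqref{eq:fail}, and Markov's inequality, used as in~\cite[Lemma~C.1]{catalyst}, gives $\mathbb P(N>j)\le e^{-\tau_\mtd(j-T_\mtd)}$. Since $T_\mtd>2/\tau_\mtd$,
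\[
\E[N]=\sum_{j\ge0}\mathbb P(N>j)\le1+\int_0^\infty\min\left\{1,e^{-\tau_\mtd(s-T_\mtd)}\right\}ds=1+T_\mtd+\frac{1}{\tau_\mtd}\le2T_\mtd.
\]
\end{rem}

\subsection{Global complexity}\label{subsec:global}
The main theorem of~\cite{qning} now follows, with explicit constants.

\begin{proposition}[\bfseries Global complexity of Algorithm~\ref{alg:qning}]\label{prop:global}
Run Algorithm~\ref{alg:qning} with a method $\mtd$ satisfying~\eqref{eq:linear}, the warm starts of Section~\ref{sec:algo} and the stopping criterion~\eqref{eq:stop}. Let $\ell$ bound the number of line search trials per iteration, as in Section~\ref{subsec:ls}, and let $0<\varepsilon<f(x_0)-f^*$. Then a point $z_K$ with $f(z_K)-f^*\le\varepsilon$ is obtained within $(1+\ell K)\lceil T_\mtd\rceil$ iterations of $\mtd$, where
\begin{itemize}
\item if $f$ is $\mu$-strongly convex with $\mu>0$,
\[
K=\left\lceil9\,\frac{\mu+\kappa}{\mu}\log\frac{f(x_0)-f^*}{\varepsilon}\right\rceil;
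\]
\item if $f$ is convex with bounded level sets,
\[
K=\left\lceil\frac{18\kappa R^2}{\varepsilon}\right\rceil.
\]
\end{itemize}
For a randomized method, the same accuracy is reached almost surely, within $2(1+\ell K)T_\mtd$ iterations in expectation. In particular, the bounds~\eqref{eq:target} hold, with $\ell$ absorbed in the $O(\cdot)$ as in~\cite{qning}.
\end{proposition}
\begin{proof}
Proposition~\ref{prop:outer} and $r_0\le f(x_0)-f^*$ give $f(z_K)-f^*\le\varepsilon$ on every run. Computing $z_K$ takes at most $1+\ell K$ sub-problems. Each of them costs at most $\lceil T_\mtd\rceil$ iterations by Proposition~\ref{prop:inner}, or at most $2T_\mtd$ in conditional expectation by Remark~\ref{rem:random}.
\end{proof}

\section{Discussion and concluding remarks}\label{sec:ccl}

\subsection{Comparison with the original analysis}
The table below matches the steps of the two proofs and compares their constants.

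\begin{center}
\begin{tabular}{lll}
\toprule
 & In~\cite{qning} & Here\\
\midrule
Regularity of the envelope & Proposition 1 (cited) & not needed\\
Level sets of the envelope & Lemma 11 & not needed\\
Exact versus approximate gradients & Lemmas 1--4, Corollary 1 & not needed\\
Outer loop & Propositions 2--3, Corollary 2 & Lemma~\ref{lem:key}, Proposition~\ref{prop:outer}\\
Line search & Lemmas 5--6 & Lemma~\ref{lem:ls}\\
Inner loop & Lemmas 9--10, Proposition 4 & Lemma~\ref{lem:warm}, Proposition~\ref{prop:inner}\\
\midrule
Linear rate & $1-1/(16q)$ & $1-1/(9q)$\\
Sublinear rate & $32\kappa R^2/k$ & $18\kappa R^2/k$\\
Step sizes shown to be accepted & $\eta\|\kappa H_k-I\|\le1/3$ & $\eta\|\kappa H_k-I\|\le1/2$\\
\bottomrule
\end{tabular}
\end{center}

The inequality $f(z_k)\le F(x_k)$ already appears in the proof of~\cite[Corollary~2]{qning}, where it transfers a rate from $F$ to $f$ at the very end. The saving comes from using it at the start, as the hypothesis of Lemma~\ref{lem:key}. That lemma then acts as a Polyak--\L{}ojasiewicz inequality for the computed vector $g_k$ itself, so there is no need to pass from $g_k$ to $\nabla F(x_k)$.

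\subsection{Other growth conditions}
The key inequality also covers objectives between the two classes above. Suppose that, for some $\nu>0$, we have $f(z)-f^*\ge\frac\nu2\operatorname{dist}(z,\arg\min f)^2$ on the set $\{f\le F(x_0)\}$. This condition is known to give linear rates for proximal methods~\cite{drusvyatskiy}. Choosing for $x^*$ the minimizer nearest to $z_k$, we get $\|z_k-x^*\|^2\le2r_k/\nu$. Then~\eqref{eq:key} with $\mu=0$ and $t=\nu/(\nu+4\kappa)$ gives $D_k\ge tr_k/2$, and by~\eqref{eq:two},
\[
r_{k+1}\le\left(1-\frac{\nu}{9(\nu+4\kappa)}\right)r_k.
\]

\subsection{Concluding remarks}
The outer-loop rates of QNing depend only on the two tests~\eqref{eq:descent} and~\eqref{eq:stop}, and hold for any rule that proposes trial points. For the same reason, our proof, like the original one, does not explain why the L-BFGS rule does better in practice than the plain proximal point step. We have not revisited the local result of~\cite[Lemma~8]{qning} on unit step sizes, which plays no part in the global complexity theorem.

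\end{document}
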